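# Genetic Diversity Is Undecidable Given the Initial Ranking of Alleles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under constant selection at a single diploid locus, mean fitness never decreases and every trajectory converges. Mehta, Panageas, Piliouras and Yazdanbod showed that it is nevertheless NP-hard to tell whether diversity survives with positive probability from uniformly random initial allele frequencies. We prove that this question becomes *undecidable* when the initial frequencies are conditioned on their ranking $x_1\ge\dots\ge x_n$.

The result holds in the standard discrete-time, infinite-population model. The only input is a rational fitness matrix, the number of alleles is a (very large) constant, and all fitnesses may be confined to $[1-\eta,1+\eta]$ for any fixed $\eta>0$. In the same setting it is undecidable whether diversity survives almost surely, and a positive probability of survival admits no computable lower bound. The proof encodes Hilbert's tenth problem in the times at which successive alleles sweep through the population.

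## 1 Introduction

Will natural selection preserve the genetic variation in a population, or will a single allele take over? The oldest model in which to ask this has one locus, random mating, discrete generations and a constant fitness for each genotype. Its behavior is very orderly. By Fisher's fundamental theorem [4], mean fitness increases away from equilibrium, and Losert and Akin [8] proved that the allele frequencies always converge. The same map describes two players who start from a common mixed strategy and use a form of multiplicative weights in a symmetric coordination game.

Mehta, Panageas, Piliouras and Yazdanbod [11] asked whether the fitness landscapes that sustain diversity can be characterized, and whether they can be recognized efficiently. They proved that recognition is NP-hard for a uniformly random initial population. With that starting distribution, any attracting polymorphism is reached with positive probability, because the population may begin next to it. Their reduction therefore concerns which equilibria exist.

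With some knowledge of the present population, we must also ask which equilibria can be reached. We consider a modest amount of knowledge: which allele is the most common, which is second, and so on. Can the fate of diversity then be determined from the fitness landscape, given unlimited computing time?

We show that it cannot. Given a Turing machine, we compute a positive symmetric fitness matrix of fixed size. If the machine runs forever, almost every initial population with the prescribed ranking loses all its diversity. If it halts, a set of such populations of positive measure converges to a stable polymorphism. Hence no algorithmically checkable condition on the fitnesses characterizes the survival of diversity under a known ranking.

This is compatible with convergence, because no single trajectory runs the machine. Each trajectory tests one candidate solution of a Diophantine equation and then settles. The search over candidates is spread across the set of initial populations.

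## 2 Technical Overview

Let $\mathrm{div}(A)$ be the probability that at least two alleles survive under the fitness matrix $A$, when the initial population is uniform on $\{x_1\ge\dots\ge x_n\}$.

**Theorem (Informal).** *For some fixed number of alleles, it is undecidable whether $\mathrm{div}(A)>0$, and undecidable whether $\mathrm{div}(A)=1$, even if all fitnesses are arbitrarily close to $1$.*

The proof has two parts.

**Finding integers in the dynamics.** We start from a multiplicative landscape in which a few *clock* alleles replace one another at real times $\theta_1<\theta_2<\cdots$. These times depend on the initial frequencies and can be arbitrarily large. Other alleles, the *probes*, stay rare. The total presence of a probe, summed over generations, depends slightly on where each $\theta_i$ falls between two generations. Comparing two probes yields a periodic function whose zeros are exactly the multiples of $1/2$.

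From a Diophantine equation we then build one polynomial $F$ in quantities accumulated by the probes. It can become positive along a trajectory if and only if the equation is solvable. The polynomial also checks the assumptions behind these measurements, so this equivalence covers all ranked populations with every allele present.

**Letting selection evaluate the polynomial.** Each monomial of $F$ gets a *wire*, a chain of pairs of alleles that passes a small imbalance from one end to the other. The wires push on an unstable contest between two groups of *output* alleles. One group leads to a polymorphism and the other to a single allele.

Two things could produce a false positive. The two alleles of a pair need not start out equal, and symmetry of the fitness matrix makes every signal travel backwards too. The ranking removes the first problem, since it forces all initial errors to have the unfavorable sign. For the second, negative monomials receive an extra factor that exceeds the total feedback in the positive ones.

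The proof needs discrete generations, exact fitness values and extremely rare alleles. We make no undecidability claim for continuous time, for a single given initial population, or for the uniform distribution on the whole simplex.

## 3 Related Work

The closest work is [11]. Besides the result above, it shows that deciding the existence of a mixed strict Nash stable fixed point is NP-complete. Avramopoulos [3] studies the complexity of recognizing stable equilibria in the same games. Anagnostides, Panageas, Patris and Sandholm [1] prove exponential lower bounds on the convergence time of multiplicative weights in potential games. Šíma and Orponen [14] show that symmetric Hopfield networks, which also have a Lyapunov function, simulate space-bounded computation.

Undecidability is known for replicator dynamics in general games. Andrade, Frongillo and Piliouras [2] prove Turing completeness for matrix games. Hirota [6] proves that basin probabilities can be noncomputable in bimatrix games, including under exponential multiplicative weights. Both simulate a machine step by step along one trajectory. Graça and Zhong [5] obtain noncomputable basins for general analytic systems. We know of no earlier undecidability theorem for replicator dynamics with a symmetric matrix.

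Detecting integers with a periodic function, and merging conditions into a sum of squares, are ideas from Richardson's work [12]. Hilbert's tenth problem has also been applied to multiple reachability in linear dynamical systems [7] and to global stability of polynomial vector fields [13]. Our task is to obtain both the periodic function and the polynomial from selection itself.

## 4 Preliminaries

**Notations.** $\Delta_n$ is the probability simplex in $\mathbb R^n$, and
$$\Delta_n^\downarrow=\{x\in\Delta_n:x_1\ge\dots\ge x_n\}$$
is the *ranked simplex*. A point is *strictly ranked* if $x_1>\dots>x_n>0$. It is *pure* if its support has size one, and *mixed* otherwise. We write $[y]_+=\max(y,0)$.

### 4.1 Evolutionary dynamics

A fitness matrix is a symmetric matrix $A$ with positive entries. One generation of selection maps the allele frequencies $x\in\Delta_n$ to $f(x)$, where
$$f_i(x)=x_i\frac{(Ax)_i}{x^TAx}.\tag{1}$$

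**Theorem 4.1** ([8])**.** *Every trajectory of (1) converges to a fixed point.*

Thus $\mathrm{div}(A)$ is the probability that $\lim_t f^t(x)$ is mixed, for $x$ uniform on $\Delta_n^\downarrow$.

### 4.2 Stability

Following [11], a fixed point $p$ is *strict Nash stable* if $(Ap)_i<p^TAp$ for every $i$ outside its support, and $y^TAy<0$ for every nonzero $y$ that vanishes outside its support and has $\sum_i y_i=0$.

**Theorem 4.2** ([9, §9.2.5]; see [11, Section 5])**.** *A strict Nash stable fixed point is asymptotically stable. In particular, its basin of attraction is open in $\Delta_n$.*

### 4.3 Diophantine equations

**Theorem 4.3** (Davis, Putnam, Robinson, Matiyasevich; see [10])**.** *There are constants $m,d\ge1$ and an algorithm that maps each Turing machine to a polynomial $P\in\mathbb Z[\nu_1,\dots,\nu_m]$ of degree at most $d$, such that $P$ has a zero in $\mathbb Z^m$ if and only if the machine halts on the empty input.*

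We fix these $m,d$ and put $M=m+2$. Let $\|P\|$ be one plus the sum of the absolute values of the coefficients of $P$.

## 5 The Fitness Landscape

Each allele has an integer *level*, and $\lambda_i=\rho^{\,\mathrm{level}(i)}$ for a rational $\rho>1$. Our matrices have the form
$$A_{ij}=\lambda_i\lambda_j(1+W_{ij}),$$
where $W$ is symmetric and small. Given $x\in\Delta_n^\downarrow$, call $b_i=x_i/x_1$ the *weight* of allele $i$. For $t=1,2,\dots$ define recursively
$$u_i(t)=b_i\lambda_i^t\gamma_i(t),\qquad \gamma_i(t)=\prod_{1\le s<t}\bigl(1+(Wz(s))_i\bigr),\qquad z_i(t)=\frac{u_i(t)}{U(t)},\tag{2}$$
where $U(t)=\sum_iu_i(t)$. We call $z_i$ the *share* of allele $i$. The identity
$$(Ax)_i=\lambda_i\Bigl(\sum_j\lambda_jx_j+\sum_jW_{ij}\lambda_jx_j\Bigr)$$
shows by induction that $f^{t-1}(x)$ is proportional to $(u_i(t)/\lambda_i)_i$. So (2) is an exact description of (1).

### 5.1 Alleles

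The table lists the alleles in rank order, most common first.

| Alleles | Levels |
|---|---|
| clock $\mathsf c_0$ | $0$ |
| block $i$, for $i=1,\dots,M$: gauge $\mathsf g_i$, clock $\mathsf c_i$, gauge $\mathsf g_i'$ | $-1,\ 3i,\ -1$ |
| block $M+1$: gauge $\mathsf g_{M+1}$, timers $\tau_0,\dots,\tau_{3M-1}$, gauge $\mathsf g'_{M+1}$ | $-1$ for gauges, $j$ for $\tau_j$ |
| clock $\mathsf c_\dagger$ | $3M+2$ |
| monitor $*$, negative wires, positive wires, seed $\diamond$ | $3M+1$ |
| four outputs $\mathsf o_1^\pm,\mathsf o_2^\pm$ | $3M+3$ |

The *probes* are the gauges and timers. An allele is *minor* if it is neither a clock nor an output. For a small parameter $w>0$, the *register* of a probe or of the monitor is
$$G_k(t)=\prod_{1\le s<t}\bigl(1+wz_k(s)\bigr).$$
We also put $G_\emptyset=1$, and write $G(t)$ for the vector of probe registers.

The wires encode a rational polynomial of degree at most $r$ in the probe registers. We write it as
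$$F=\sum_\alpha F_\alpha\,G_{\alpha_1}\cdots G_{\alpha_r},\qquad |F_\alpha|\le1,$$
where $\alpha$ ranges over all length-$r$ sequences of probes and symbols $\emptyset$. Section 6 fixes $r$ in terms of $m$ and $d$ alone.

For every $\alpha$ there is a wire of $L=2r+1$ *nodes*. A node $v$ consists of two alleles, with $v^-$ ranked just before $v^+$. The nodes of wire $\alpha$ carry the following labels, in order:

- $(\alpha_1,\dots,\alpha_r,\emptyset,\dots,\emptyset)$ if $F_\alpha\ge0$ (a *positive* wire);
- $(\emptyset,\dots,\emptyset,\alpha_1,\dots,\alpha_r,*)$ if $F_\alpha<0$ (a *negative* wire).

The number $n$ of alleles depends only on $M$ and $r$.

### 5.2 Interactions

Choose rational parameters with
$$\rho^{3M+3}\le2,\qquad 0<w\le\frac{\sqrt\rho-1}{2n},\qquad \omega=\frac w{48L}.\tag{3}$$
For signs $\sigma,\sigma'\in\{+,-\}$, the entries of $W$ are as follows, extended by symmetry. All other entries are zero.
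$$\begin{array}{ll}
W(k,v^\sigma)=w&\text{if node $v$ has label $k\ne\emptyset$},\\
W(\diamond,v^\sigma)=\sigma\omega F_\alpha&\text{if $v$ is the first node of wire $\alpha$},\\
W(v^\sigma,\tilde v^{\sigma'})=\sigma\sigma'\omega&\text{if $v,\tilde v$ are consecutive nodes of a wire},\\
W(v^\sigma,\mathsf o_i^{\sigma'})=\sigma\sigma'\omega&\text{if $v$ is the last node of a wire},\\
W(\mathsf o_i^+,\mathsf o_j^-)=-\omega,&\\
W(\mathsf o_i^\sigma,\mathsf o_j^\sigma)=\omega-\sigma\omega H_{ij}.&
\end{array}$$
There are two variants. They differ in the $2\times2$ matrix $H$, the ranking of the outputs, and two distinguished populations $p^\pm$.

| | Variant I | Variant II |
|---|---|---|
| $H_{11}=H_{22}$ | $1$ | $0$ |
| $H_{12}=H_{21}$ | $-1$ | $1$ |
| ranking | $\mathsf o_1^-,\mathsf o_2^-,\mathsf o_1^+,\mathsf o_2^+$ | $\mathsf o_1^-,\mathsf o_1^+,\mathsf o_2^-,\mathsf o_2^+$ |
| $p^-$ | pure $\mathsf o_1^-$ | half $\mathsf o_1^-$, half $\mathsf o_2^-$ |
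| $p^+$ | half $\mathsf o_1^+$, half $\mathsf o_2^+$ | pure $\mathsf o_1^+$ |

In both variants the quadratic form of $H$ is nonnegative on nonnegative vectors. All entries of $A$ are positive, and they tend to $1$ uniformly as $\rho\to1$. The next two lemmas are proved in Appendix A.

**Lemma 5.1.** *For every $x\in\Delta_n^\downarrow$:*

1. *Each minor allele has $z_i(t)\le\rho^{-t/2}$, and $w\sum_{t}\sum_{i\text{ minor}}z_i(t)\le1/2$.*
2. *Probes and the monitor satisfy $1\le G_k\le2$ and $1\le\gamma_k\le2$. Also $\gamma_\diamond\le2$.*
3. *If some output is present, the total share of the outputs tends to $1$.*

**Lemma 5.2.** *In both variants, $p^+$ and $p^-$ are strict Nash stable.*

## 6 Selective Sweeps and Integers

In this section we construct $F$. The proofs are in Appendix B. Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, may depend on $m,d,n,\rho,w$. They do not depend on $P$, the coefficients $F_\alpha$, the initial population or time.

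Let $a_i$ be the weight of $\mathsf c_i$ for $0\le i\le M$, so $a_0=1$, and let $a_{M+1}$ be the weight of $\mathsf g_{M+1}$. Assume these are positive. Put
$$Z(s)=\sum_{i=0}^Ma_i\rho^{3is},\qquad I_j(t)=\sum_{1\le s<t}\frac{\rho^{js}}{Z(s)},\qquad \rho^{3\theta_i}=\frac{a_{i-1}}{a_i}\quad(1\le i\le M).$$
Clock $\mathsf c_i$ overtakes $\mathsf c_{i-1}$ at time $\theta_i$. Write $\theta=\theta_1$. A quantity is *negligible* if it is $O(\rho^{-c\theta})$, and $X\approx Y$ means that $X/Y-1$ is negligible. Let $B=(3M+5)(2M^2+1)$.

**Definition 6.1.** A point of $\Delta_n^\downarrow$ is *well spaced* if $\theta$ exceeds a sufficiently large constant and
$$\theta_i-\theta_{i-1}\ge\theta/3\ \ (2\le i\le M),\qquad\theta_M\le2M^2\theta,\qquad b_{\mathsf g_1}\le\rho^{-\theta},\qquad a_{M+1}\le\rho^{-B\theta}.$$

**Lemma 6.2.** *For a well spaced point, a probe $k$ of level $j$ and positive weight, and $2\le t\le\infty$, we have $G_k(t)-1\approx wb_kI_j(t)$.*

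The sums $I_j$ are governed by two functions. With $\phi(y)=1/(1+\rho^{3y})$, define
$$\Phi(y)=\frac12+\sum_{s\ge1}\phi(s-y)-\sum_{s\le0}\bigl(1-\phi(s-y)\bigr),\qquad\Psi(y)=\sum_{s\in\mathbb Z}\rho^{s-y}\phi(s-y).$$
The function $\Psi$ is continuous, positive and $1$-periodic.

**Lemma 6.3.** *For a well spaced point and $\theta_{M-1}+\theta/3\le t\le\infty$, we have $I_{-1}(t)\approx1/(\rho-1)$. Moreover, for $1\le i\le M-1$,*
$$\frac12+\sum_{j=0}^{i-1}a_jI_{3j}(t)=\Phi(\theta_i)+O(\rho^{-c\theta}),$$
$$a_{i-1}I_{3i-2}(t)\approx\rho^{\theta_i}\Psi(\theta_i),\qquad a_{i-1}I_{3i-1}(t)\approx\rho^{2\theta_i}\Psi(-\theta_i).$$

**Lemma 6.4.** *The function $\Phi$ is Lipschitz, and $\Phi(y)=y$ for $y\in\frac12\mathbb Z$. The difference $\Psi(y)-\Psi(-y)$ vanishes on $\frac12\mathbb Z$, and for all real $y$,*
$$|\Psi(y)-\Psi(-y)|\ge c\cdot\mathrm{dist}\bigl(y,\tfrac12\mathbb Z\bigr).$$

So the registers can both measure a sweep time and certify that it is close to $\frac12\mathbb Z$. Define the *readings*
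$$\hat a_0=1,\qquad\hat a_i=\frac{(\rho-1)(G_{\mathsf g_i}-1)}w,\qquad\check a_i=\frac{(\rho-1)(G_{\mathsf g_i'}-1)}w,\qquad\hat I_j=\frac{G_{\tau_j}-1}{w\,\hat a_{M+1}}.$$
For $1\le i\le M-1$ let
$$T_i=\frac12+\sum_{j=0}^{i-1}\hat a_j\hat I_{3j},\qquad Q_i=\frac{\hat a_i\hat I_{3i-1}^{\,3}}{\hat a_{i-1}\hat I_{3i-2}^{\,3}},$$
and for $1\le i\le m$ let $N_i=2\bigl(T_{i+1}-(i+1)T_1\bigr)$. Given a large integer $K$, consider the following *residuals*.

| | Residual | What its smallness certifies |
|---|---|---|
| R1 | $K\hat a_1$ | $\theta$ is large |
| R2 | $(\hat a_i-\check a_i)/(\hat a_1\hat a_i)$, for $1\le i\le M+1$ | weights within a block agree |
| R3 | $\hat a_i^2\hat a_{i-2}^2/(\hat a_1\hat a_{i-1}^4)$, for $2\le i\le M$ | sweeps are separated |
| R4 | $\hat a_1^{M^2}/\hat a_M$ | sweep times are $O(\theta)$ |
| R5 | $\hat a_{M+1}/\hat a_1^B$ | later alleles are rare |
| R6 | $\hat a_{M-2}^2/(\hat a_1\hat a_{M-1}^5\hat I_{3M-1}^{\,3})$ | enough time has passed |
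| R7 | $KT_1^d(Q_i-1)$, for $1\le i\le M-1$ | $\theta_i$ is near $\frac12\mathbb Z$ |
| R8 | $2P(N_1,\dots,N_m)$ | the equation holds |

Each residual is a Laurent polynomial in the variables $G_k-1$, with exponents bounded in terms of $m$ and $d$. Hence, for a suitable integer $r_0=r_0(m,d)$,
$$F=\prod_{k\text{ probe}}(G_k-1)^{2r_0}\cdot\Bigl(1-\sum_{R\text{ residual}}R^2\Bigr)\tag{4}$$
is a polynomial that vanishes whenever some $G_k=1$. Its degree is at most some $r=r(m,d)$. We scale it by a positive rational so that its coefficients lie in $[-1,1]$.

The choices are not circular. First $m,d$ determine $r$ and $n$. Then we fix $\rho,w,\omega$. Only $K$ and the coefficients of $F$ depend on $P$.

**Theorem 6.5.** *There is an integer $C_1$ such that, with $K=(C_1\|P\|)^{C_1}$, the following hold.*

1. *If $F(G(t))>0$ at some time $t$ on the trajectory of a strictly ranked point, then $P$ has an integer zero.*
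2. *If $P$ has an integer zero, then $F(G(\infty))>0$ for some point of $\Delta_n^\downarrow$ whose support is exactly the set of alleles ranked before $\mathsf c_\dagger$. This point can be taken arbitrarily close to pure $\mathsf c_0$.*

## 7 Undecidability Results

The next two lemmas say that the wires turn the sign of $F$ into the fate of the population. They hold in both variants and for every polynomial $F$ as in Section 5. The proofs are in Appendix C.

**Lemma 7.1.** *If $x$ is strictly ranked and $F(G(t))\le0$ for all $t$, then the trajectory of $x$ converges to $p^-$.*

**Lemma 7.2.** *Let $x^0\in\Delta_n^\downarrow$ have as its support exactly the alleles ranked before $\mathsf c_\dagger$, and suppose that $F(G(\infty))>0$ on its trajectory. Then there are points of $\Delta_n^\downarrow$ arbitrarily close to $x^0$ whose trajectories converge to $p^+$.*

**Theorem 7.3.** *There is an integer $n$ with the following property. For every fixed $\eta\in(0,1)$, there is an algorithm that maps each Turing machine to a symmetric rational $n\times n$ matrix with entries in $[1-\eta,1+\eta]$, having a pure strict Nash stable point $p^-$ and a mixed strict Nash stable point $p^+$, such that under (1):*

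1. *If the machine does not halt, every strictly ranked population converges to $p^-$.*
2. *If the machine halts, a set of strictly ranked populations of positive measure converges to $p^+$. Such a set exists in every neighborhood of $(1,0,\dots,0)$.*

*The same holds with "pure" and "mixed" exchanged.*

*Proof.* Fix $\rho$ close enough to $1$ that the entries lie in $[1-\eta,1+\eta]$, and fix $w,\omega$ as in (3). The integer $C_1$ does not depend on the machine, so it can be built into the algorithm. Compute $P$ by Theorem 4.3, then $F$ by (4), and then the matrix of Variant I. Lemma 5.2 gives the stability of $p^\pm$.

If the machine does not halt, Theorem 6.5(1) and Lemma 7.1 give the first claim. If it halts, Theorem 6.5(2) and Lemma 7.2 show that the basin of $p^+$ meets $\Delta_n^\downarrow$ arbitrarily close to $(1,0,\dots,0)$. The basin is open, and the strictly ranked points form an open set that is dense in $\Delta_n^\downarrow$. This gives the second claim. Variant II gives the last sentence. ∎

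**Corollary 7.4.** *For this fixed $n$, consider symmetric rational matrices with entries in $[1-\eta,1+\eta]$, and an initial population uniform on $\Delta_n^\downarrow$.*

1. *It is undecidable whether $\mathrm{div}(A)>0$, whether $\mathrm{div}(A)=1$, and whether a given allele survives with positive probability.*
2. *Deciding whether the population converges with positive probability to a mixed strict Nash stable point is complete for the recursively enumerable sets.*
3. *No computable integer function $h\ge1$ satisfies $\mathrm{div}(A)\ge1/h(A)$ whenever $\mathrm{div}(A)>0$.*

Part 1 is immediate from Theorem 7.3. Parts 2 and 3 are proved in Appendix C.

**Remark 7.5.** On the whole simplex, the question in part 2 asks only whether a mixed strict Nash stable point exists. That problem is NP-complete when $n$ is part of the input [11]. Conditioning on the ranking makes it equivalent to the halting problem, already for fixed $n$.

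# Appendix

## A Missing Proofs of Section 5

### A.1 Proof of Lemma 5.1

All entries of $W$ have absolute value at most $w$. By (3), every factor $1+(Wz)_i$ lies in $[1-w,1+w]\subset(\rho^{-1/2},\rho^{1/2})$. Clocks have zero rows in $W$, so $\gamma=1$ for them.

Each minor allele is ranked after a clock of higher level: $\mathsf c_0$ for the gauges, $\mathsf c_M$ for the timers, and $\mathsf c_\dagger$ for the rest. Comparing with that clock gives $z_i(t)\le\rho^{-t}\gamma_i(t)\le\rho^{-t/2}$. The sum over $i$ and $t$ is at most $n/(\sqrt\rho-1)$, which proves part 1.

Probes, the monitor and the seed interact only with minor alleles. So their factors $\gamma$, like the registers, are at most $\exp(1/2)<2$. Probes and the monitor have nonnegative rows in $W$, which gives the lower bounds in part 2.

Finally, the ratio of a non-output to an output that is present is multiplied in each generation by at most $\rho^{-1}(1+w)/(1-w)<1$. ∎

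### A.2 Proof of Lemma 5.2

If $p$ is supported on outputs, then $(Ap)_i=\rho^{3M+3}\lambda_i(1+(Wp)_i)$. The values of $(Wp)_i$ at the outputs are as follows.

| Point | On its support | Other outputs |
|---|---|---|
| I, $p^+$ | $\omega$ | $-\omega$ |
| I, $p^-$ | $2\omega$ | $0$ or $-\omega$ |
| II, $p^+$ | $\omega$ | $0$ or $-\omega$ |
| II, $p^-$ | $3\omega/2$ | $-\omega$ |

A non-output has $\lambda_i(1+w)<\rho^{3M+3}$. So all four points are fixed, with strict inequalities outside their supports. On the supports of the two mixed points, the vector $y=(1,-1)$ gives $y^TAy=-4\omega\rho^{6M+6}$ and $-2\omega\rho^{6M+6}$ respectively. ∎

## B Missing Proofs of Section 6

### B.1 Proof of Lemma 6.2

Let $t^*=(2M^2+1)\theta$, so that $t^*\ge\theta_M+\theta$ and $B\theta=(3M+5)t^*$. For $s\le t^*$, every allele ranked at or after $\mathsf g_{M+1}$ has
$$u_i(s)\le a_{M+1}\rho^{(3M+4)s}\le\rho^{-t^*}.$$
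Every gauge has $u_i(s)\le2\rho^{-\theta}$. Since $U\ge Z\ge1$, we get $U(s)\approx Z(s)$. Probes interact only with wire alleles, so $1\le\gamma_k(s)\le\exp(wnt^*\rho^{-t^*})$. Therefore
$$z_k(s)\approx b_k\rho^{js}/Z(s)\qquad(s\le t^*).$$

For all $s$ we have $z_k(s)\le2b_k\rho^{js}/Z(s)$. When $s\ge\theta_M$, $Z(s)$ is within a factor $M+1$ of $a_M\rho^{3Ms}$, while $j\le3M-1$. So the sum of $\rho^{js}/Z(s)$ over $s>t^*$ is $O(\rho^{-\theta})$ times its term at $s=\lceil\theta_M\rceil$. It follows that $\sum_{s<t}z_k(s)\approx b_kI_j(t)$ for every $t\ge2$.

This sum is $O(t^*\rho^{-\theta})$, hence negligible. Thus $G_k(t)-1\approx w\sum_{s<t}z_k(s)$. ∎

### B.2 Proof of Lemma 6.3

The ratio of term $i$ of $Z(s)$ to term $i-1$ is $\rho^{3(s-\theta_i)}$. In particular $Z(s)\approx1$ for $s\le\theta/2$. Since $Z\ge1$ always, this gives the claim about $I_{-1}$.

Fix $1\le i\le M-1$. The window $|s-\theta_i|\le\theta/6$ lies in $[1,t)$. By the spacing of the sweeps, within this window
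$$Z(s)\approx a_{i-1}\rho^{3(i-1)s}\bigl(1+\rho^{3(s-\theta_i)}\bigr),$$
and for every $s$ the right side is a lower bound for $Z(s)$. For $j\in\{1,2\}$, the series $\sum_s\rho^{j(s-\theta_i)}\phi(s-\theta_i)$ has negligible tails outside the window, and its sum is bounded below by a positive constant. Hence
$$a_{i-1}I_{3i-3+j}(t)\approx\rho^{j\theta_i}\sum_{s\in\mathbb Z}\rho^{j(s-\theta_i)}\phi(s-\theta_i).$$
For $j=1$ the series is $\Psi(\theta_i)$. For $j=2$ it is $\Psi(-\theta_i)$, because $\rho^{2y}\phi(y)=\rho^{-y}\phi(-y)$.

Finally, $\sum_{j<i}a_jI_{3j}(t)$ is the sum over $1\le s<t$ of the fraction of $Z(s)$ that comes from terms $0,\dots,i-1$. Within the window this fraction is $\phi(s-\theta_i)$ up to a negligible error. Before the window, both quantities are $1-O(\rho^{3(s-\theta_i)})$. After it, both are $O(\rho^{-3(s-\theta_i)})$. So the sum equals $\sum_{s\ge1}\phi(s-\theta_i)$ up to a negligible error. The terms with $s\le0$ in $\Phi(\theta_i)$ are negligible too. ∎

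### B.3 Proof of Lemma 6.4

Shifting the index gives $\Phi(y+1)=\Phi(y)+1$. The identity $\phi(y)+\phi(-y)=1$ gives $\Phi(0)=0$ and $\Phi(1/2)=1/2$. The derivative of $\Phi$ is continuous and periodic, hence bounded.

Put $\kappa=\ln\rho$ and $\chi=2\pi^2/(3\kappa)$. By (3), $\chi>9$. Euler's integral
$$\int_{\mathbb R}\frac{e^{av}}{1+e^v}\,dv=\frac\pi{\sin\pi a}\qquad(0<\operatorname{Re}a<1)$$
gives the Fourier series
$$\Psi(y)=\frac\pi{3\kappa}\sum_{k\in\mathbb Z}\frac{e^{-2\pi\mathrm iky}}{\sin(\pi/3-\mathrm ik\chi)}.$$
Consequently
$$\Psi(y)-\Psi(-y)=\frac{2\pi}{3\kappa}\sum_{k\ge1}\frac{\sinh k\chi}{\frac34+\sinh^2k\chi}\,\sin2\pi ky.$$
The fraction inside the sum lies between $e^{-k\chi}$ and $3e^{-k\chi}$. We have $|\sin2\pi ky|\le k|\sin2\pi y|$ and $\sum_{k\ge2}3ke^{-k\chi}\le e^{-\chi}/2$. So the difference vanishes on $\frac12\mathbb Z$, and its absolute value is at least $\frac\pi{3\kappa}e^{-\chi}|\sin2\pi y|$. ∎

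### B.4 Proof of Theorem 6.5

**Part 1.** Suppose $F(G(t))>0$. Then every probe register exceeds $1$, so $t\ge2$, and every residual has absolute value less than $1$. We take $K$ to be large throughout.

*The point is well spaced.* For a gauge $k$ we have $z_k(1)\ge cb_k$ and $z_k(s)\le2b_k\rho^{-s}$. So its reading is within a constant factor of its weight, without any spacing assumption.

By R1, $a_1\le b_{\mathsf g_1}=O(1/K)$, and therefore
$$\theta\ge c\log K-C.\tag{5}$$
By R2, the two gauges of each block have comparable weights. The ranking places all other weights in the block between these two. So every weight in block $i$ is $\asymp\hat a_i$. In particular $b_{\mathsf g_1}=O(\rho^{-3\theta})$. Now R3, R4 and R5 give, respectively,
$$\theta_i-\theta_{i-1}\ge\theta/2-C,\qquad\theta_1+\dots+\theta_M\le M^2\theta+C,\qquad a_{M+1}=O(\rho^{-3B\theta}).$$
By (5), the point is well spaced.

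*The time is late.* By Lemma 6.2,
$$\hat I_{3M-1}\asymp I_{3M-1}(t)\le\sum_{s<t}\frac{\rho^{2s}}{a_{M-1}}=O\Bigl(\frac{\rho^{2t}}{a_{M-1}}\Bigr).$$
So the residual R6 is at least $c\rho^{6\theta_{M-1}+3\theta-6t}$. Hence $t\ge\theta_{M-1}+\theta/2-C$, and Lemma 6.3 applies.

*The readings are accurate.* Lemmas 6.2 and 6.3 give $\hat a_i\approx b_{\mathsf g_i}$ and $\check a_i\approx b_{\mathsf g_i'}$. Since $\hat a_1$ is negligible, R2 gives $\hat a_i\approx\check a_i$. So every weight in block $i$ is $\approx\hat a_i$, and then $\hat I_j\approx I_j(t)$ for all timers. As $\theta_i=O(\theta)$, we obtain
$$T_i=\Phi(\theta_i)+O(\rho^{-c\theta}),\qquad Q_i\approx\Bigl(\frac{\Psi(-\theta_i)}{\Psi(\theta_i)}\Bigr)^3\qquad(1\le i\le M-1).\tag{6}$$

*Rounding.* By Lemma 6.4, $T_1\ge\theta/2$. Put $\varepsilon=K^{-1}\theta^{-d}+\rho^{-c\theta}$. Then R7, (6) and Lemma 6.4 show that $\theta_i$ is within $O(\varepsilon)$ of a point of $\frac12\mathbb Z$ for each $i\le M-1$. Since $\Phi$ is Lipschitz and fixes that point, $T_i$ is within $O(\varepsilon)$ of it too.

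So $N=(N_1,\dots,N_m)$ is within $O(\varepsilon)$ of some $\nu\in\mathbb Z^m$, and both have norm $O(\theta)$. By R8, the mean value theorem and (5),
$$|P(\nu)|\le\tfrac12+C\|P\|\theta^d\varepsilon\le\tfrac12+C'\|P\|K^{-c'}.$$
For a large enough constant $C_1$ this is less than $1$. Since $P(\nu)$ is an integer, it is zero.

**Part 2.** Let $P(\nu)=0$. For a large integer $\theta$ put
$$\theta_1=\theta,\qquad\theta_{i+1}=(i+1)\theta+\nu_i/2\quad(1\le i\le m),\qquad\theta_M=M\theta.$$
These times determine $a_1,\dots,a_M$. Put $a_{M+1}=a_1^{B+1}$. Give every allele of block $i$ the weight $a_i$, and give all later alleles weight zero. For large $\theta$ this point is ranked and well spaced, and it tends to pure $\mathsf c_0$ as $\theta\to\infty$. At $t=\infty$, Lemmas 6.2 and 6.3 give $\hat a_i\approx a_i$, $\hat I_j\approx I_j(\infty)$, and (6).

Let $\theta\to\infty$ with $P,K,\nu$ fixed; implicit constants may now depend on these. Every residual tends to zero:

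- R2 is exactly zero, because the two gauges of a block have identical trajectories.
- R1, R3 and R5 are $O(\rho^{-3\theta})$.
- R4 tends to zero, because $\sum_i\theta_i=\frac12M(M+1)\theta+O(1)$ and $M\ge3$.
- R6 is $O(\rho^{-3\theta})$, because the term $s=\theta_M$ gives $I_{3M-1}(\infty)\ge c\rho^{2\theta_M}/a_{M-1}$.
- R7 is $O(\theta^d\rho^{-c\theta})$, by (6) and Lemma 6.4.
- R8 tends to zero, because $T_i-\theta_i\to0$ and so $N\to\nu$.

All probe registers exceed $1$. Hence $F(G(\infty))>0$ for large $\theta$. ∎

## C Missing Proofs of Section 7

### C.1 Equations for the wires and outputs

Fix a reference weight $\beta>0$, and put
$$q(t)=\frac{\beta\rho^{(3M+1)t}}{U(t)},\qquad E(t)=\sum_{1\le s<t}q(s),\qquad\zeta(t)=\frac{z_\diamond(t)}{q(t)}.$$
Let $V^\pm$ be the total share of the two outputs with sign $\pm$, and let $\delta=V^+-V^-$.

Fix a wire $\alpha$. For its $l$-th node $v$, let $y_l^\pm=z_{v^\pm}/q$ and $y_l=y_l^+-y_l^-$. Let $G_l$ be the register of the node's label, and define $h_l\ge0$ by $G_l(t+1)=(1+h_l(t))G_l(t)$. Put
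$$y_0=F_\alpha\zeta,\qquad y_{L+1}=\delta/q,\qquad e_l=\omega q\,(y_{l-1}+y_{l+1}).$$
With right sides evaluated at time $t$, equation (2) gives, for $1\le l\le L$,
$$y_l^\pm(t+1)=y_l^\pm(1+h_l\pm e_l),\qquad y_l(t+1)=(1+h_l)y_l+(y_l^++y_l^-)e_l.\tag{7}$$

We compare $y_l$ with a signal that travels only forwards. Let $S_0=\zeta$, and for $1\le l\le L$ let
$$S_l(1)=0,\qquad S_l(t+1)=(1+h_l)S_l+2\omega qG_lS_{l-1}.\tag{8}$$
Solving this recursion gives
$$S_l(t)=2\omega\sum_{s<t}q(s)S_{l-1}(s)\frac{G_l(t)}{1+h_l(s)}.\tag{9}$$
Iterating, and writing $t_{L+1}=t$, we obtain
$$S_L(t)=(2\omega)^L\sum_{1\le t_1<\dots<t_L<t}\zeta(t_1)\prod_{l=1}^Lq(t_l)\,\tilde G_l,\qquad\tilde G_l=\frac{G_l(t_{l+1})}{1+h_l(t_l)}.\tag{10}$$
Note that $G_l(t_l)\le\tilde G_l\le G_l(t_{l+1})$. We add a subscript $\alpha$ when summing over wires.

The wires act on the outputs through $e_{\rm in}=\omega q\sum_\alpha y_{\alpha,L}$. If $z^\sigma$ is the vector of shares of $\mathsf o_1^\sigma,\mathsf o_2^\sigma$, then
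$$(Wz)_{\mathsf o_i^\sigma}=\sigma(\omega\delta+e_{\rm in})-\sigma\omega(Hz^\sigma)_i.\tag{11}$$
Since $(z^\sigma)^THz^\sigma\ge0$, it follows that
$$\frac{V^+(t+1)}{V^-(t+1)}\le\frac{V^+}{V^-}\cdot\frac{1+\omega\delta+e_{\rm in}}{1-\omega\delta-e_{\rm in}},\tag{12}$$
with equality when both quadratic forms vanish.

### C.2 Proof of Lemma 7.1

Let $\beta$ be the weight of the first allele ranked after the monitor and all negative wires. The ranking gives:

- $y_l(1)\le0$ for every node, and $\delta(1)<0$;
- $y_l^\pm(1)\ge1$ on negative wires, and $y_l^\pm(1)\le1$ on positive wires.

With Lemma 5.1 it also gives $0<\zeta\le2$ and $z_*\ge q$, and hence $wE\le1/2$. Moreover $U(t+1)\ge\rho^{-3/2}U(t)$, so (3) gives
$$q(t+1)\le2q(t).\tag{13}$$

**Claim.** *Suppose that $\delta(s)\le0$ for all $s<t$. Then $y_L(t)\le F_\alpha S_L(t)$ on a negative wire, and $y_L(t)\le(1+wE(t)/3)F_\alpha S_L(t)$ on a positive wire.*

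*Proof.* On a negative wire we show by induction on time, up to $t$, that for all $1\le l\le L$,
$$y_l\le F_\alpha S_l\le0\qquad\text{and}\qquad y_l^++y_l^-\ge2G_l.$$
Both hold at time $1$. If they hold at a time $s<t$, then $e_l\le\omega qF_\alpha S_{l-1}\le0$. So (7) and (8) give the first inequality at time $s+1$. The sum $y_l^++y_l^-$ becomes $(1+h_l)(y_l^++y_l^-)+y_le_l$, and $y_le_l\ge0$. This gives the second.

Now take a positive wire. Since $\delta\le0$, the quantity $h_l+[e_l]_+$ is at most $w$ times the total share of the minor alleles. Lemma 5.1 and (7) therefore give $y_l^+\le2$ up to time $t$. Consequently $[e_l]_+\le4\omega q$ before time $t$, and
$$y_l^+\le G_l\exp(4\omega E).\tag{14}$$
Next, with the right side evaluated at time $s$,
$$y_l(s+1)\le(1+h_l)[y_l]_++2y_l^+[e_l]_+.\tag{15}$$
If $y_l\ge0$, this follows from (7) and $y_l^-\le y_l^+$. If $y_l<0$, it follows from the equivalent form $y_l(s+1)=(1+h_l-e_l)y_l+2y_l^+e_l$.

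We prove by induction on time that $[y_l]_+\le F_\alpha S_l\exp(8l\omega E)$ for $0\le l\le L$. This holds for $l=0$ at all times, and for all $l$ at time $1$.

For $1\le l<L$, the sequence $S_l$ is nondecreasing, so (9) gives $S_{l+1}\le4\omega ES_l\le S_l$. The induction hypothesis thus bounds the backward signal by
$$[y_{l+1}]_+\le2F_\alpha S_l\exp(8l\omega E).$$
This also holds for $l=L$, since $[y_{L+1}]_+=0$. In (15), use $y_l^+\le2$ for the backward term and (14) for the forward term. We get
$$\begin{aligned}
y_l(s+1)&\le F_\alpha\exp(8l\omega E)\bigl[(1+h_l+8\omega q)S_l+2\omega qG_lS_{l-1}\bigr]\\
&\le F_\alpha\exp(8l\omega E)\,(1+8\omega q)\,S_l(s+1)\\
&\le F_\alpha\exp\bigl(8l\omega E(s+1)\bigr)\,S_l(s+1).
\end{aligned}$$
This completes the induction. Finally, $\exp(8L\omega E)=\exp(wE/6)\le1+wE/3$. ∎

We now show by induction that $\delta(t)<0$ for all $t$. Assume this up to time $t$, and fix a tuple $t_1<\dots<t_L<t$ in (10).

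A positive wire has its nonempty labels in positions $l\le r$, so
$$\prod_l\tilde G_l\le\prod_{j=1}^rG_{\alpha_j}(t_{r+1}).$$
A negative wire has its nonempty labels in positions $l\ge r+1$. Its last node reads the monitor, and so
$$\tilde G_L\ge1+w\sum_{s<t,\ s\ne t_L}q(s)\ge1+wE(t)/3,$$
where we used $t_L\ge2$ and (13). On a negative wire we therefore have
$$\prod_l\tilde G_l\ge\bigl(1+wE(t)/3\bigr)\prod_{j=1}^rG_{\alpha_j}(t_{r+1}).$$
Combining these bounds with the Claim and (10) gives
$$\sum_\alpha y_{\alpha,L}(t)\le\Bigl(1+\frac{wE(t)}3\Bigr)(2\omega)^L\sum_{t_1<\dots<t_L<t}\zeta(t_1)\Bigl(\prod_{l=1}^Lq(t_l)\Bigr)F\bigl(G(t_{r+1})\bigr)\le0.$$
So $e_{\rm in}(t)\le0$. By (12), the ratio $V^+/V^-$ is multiplied by at most $1+\omega\delta(t)<1$. Hence $\delta(t+1)<0$, which completes the induction.

The ratio $V^+/V^-$ starts below $1$ and decreases, and $V^++V^-\to1$ by Lemma 5.1. So $\delta$ is eventually below a negative constant, and $V^+/V^-\to0$.

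It remains to compare the shares $z_1^-$ and $z_2^-$. Their sum tends to $1$, and initially $z_1^->z_2^-$.

In Variant I, (11) shows that the growth factor $1+(Wz)_i$ of the first exceeds that of the second by $2\omega(z_1^--z_2^-)$. So $z_1^-/z_2^-$ increases to infinity.

In Variant II, the two factors are $g+\omega z_2^-$ and $g+\omega z_1^-$, where $g=1-\omega\delta-e_{\rm in}>0$. So $z_1^-/z_2^-$ decreases. It stays above $1$, because
$$z_1^-(g+\omega z_2^-)-z_2^-(g+\omega z_1^-)=g(z_1^--z_2^-)>0.$$
A limit greater than $1$ would force geometric decay of the ratio, so the limit is $1$.

In both variants the population converges to $p^-$. ∎

### C.3 Proof of Lemma 7.2

Write $G^\infty$ for the limiting probe registers of $x^0$. We add the missing alleles in three steps, with successively smaller weights. The point then stays ranked and as close to $x^0$ as we wish. Constants in each step may depend on the choices made before it.

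**Step 1: the last clock.** Give $\mathsf c_\dagger$ the weight $\rho^{-2t_\dagger}$ for a large integer $t_\dagger$. No two alleles now present interact through $W$, so $U(t)=\sum_ib_i\lambda_i^t$. Thus, uniformly in $t$ and $t_\dagger$,
$$q_\dagger(t):=\frac{\rho^{(3M+1)t}}{U(t)}\asymp\rho^{\,t_\dagger-|t-t_\dagger|}.$$
By Lemma 5.1 and dominated convergence, $G(t)\to G^\infty$ as both $t$ and $t_\dagger$ tend to infinity. The monitor is absent, so $G_*=1$. Using these registers, define
$$J=\sum_{1\le t_1<\dots<t_{L+1}}\Bigl(\prod_{l=1}^{L+1}q_\dagger(t_l)\Bigr)\sum_\alpha F_\alpha\prod_{l=1}^L\tilde G_{\alpha,l}.$$

Divide the products of $q_\dagger$ by $\rho^{(L+1)t_\dagger}$. The tuples with $t_1<t_\dagger/2$ then have total mass $O(\rho^{-t_\dagger/2})$, and the sum over $\alpha$ is bounded on them. The remaining tuples have mass bounded below, as the tuple $t_l=t_\dagger+l$ shows. On these, the sum over $\alpha$ tends uniformly to $F(G^\infty)>0$. Hence $J>0$ for large $t_\dagger$. Fix such a value.

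**Step 2: the wires.** Give the monitor, the seed and all wire alleles a common weight $\beta$. The outputs remain absent. So $y_l(1)=0$ for $1\le l\le L$, and $y_{L+1}=0$ at all times.

Let $\beta\to0$. For each fixed $t$, the registers tend to those of Step 1, and
$$q/\beta\to q_\dagger,\qquad\zeta\to1,\qquad y_l^\pm\to G_l.$$
Induction on $t$ in (7) shows that $\beta^{-l}y_l(t)\to F_\alpha S_l^\dagger(t)$. Here $S_l^\dagger$ is defined by (8), using $q_\dagger$ in place of $q$, the registers of Step 1, and $\zeta=1$.

We also need a bound that is uniform in time. In the absence of outputs, Lemma 5.1 gives $y_l^\pm\le2$, so $\mu_l=\sup_t|y_l(t)|$ is finite. Since $q\le\beta q_\dagger$ and $q_\dagger$ is summable, (7) gives
$$\mu_l\le C\beta(\mu_{l-1}+\mu_{l+1}),\qquad\mu_0\le2,\qquad\mu_{L+1}=0.$$
When $C\beta\le1/2$, downward induction on $l$ yields $\mu_l\le2C\beta\mu_{l-1}$. So $|e_{\rm in}(t)|=O(\beta^{L+1}q_\dagger(t))$. By dominated convergence and (10),
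$$\Gamma:=\sum_{t\ge1}\log\frac{1+e_{\rm in}(t)}{1-e_{\rm in}(t)}=(2\omega\beta)^{L+1}\bigl(J+o(1)\bigr).$$
Fix $\beta$ so small that $\Gamma>0$.

**Step 3: the outputs.** In Variant I, give all four outputs the weight $\xi$. In Variant II, give $\mathsf o_1^\pm$ the weight $\xi$ and leave $\mathsf o_2^\pm$ absent. By (11), the two outputs of each sign stay equal in Variant I. So in both variants $(z^\sigma)^THz^\sigma=0$ at all times, and (12) is an equality. The quantity $\log(V^+/V^-)$ starts at zero.

Lemma 5.1 gives $|e_{\rm in}(t)|\le\omega n\rho^{-t/2}$ for all $0\le\xi\le\beta$. So there is a time $t_0$, independent of $\xi$, with
$$\sum_{t\ge t_0}\Bigl|\log\frac{1+e_{\rm in}(t)}{1-e_{\rm in}(t)}\Bigr|<\frac\Gamma4.$$
As $\xi\to0$, the value of $\log(V^+/V^-)$ at time $t_0$ tends to the partial sum over $t<t_0$ of the series defining $\Gamma$. That partial sum exceeds $3\Gamma/4$. Fix a small $\xi>0$ for which the value exceeds $\Gamma/2$.

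As long as $\log(V^+/V^-)$ is positive, we have $\delta>0$, which only increases the right side of (12). By induction, $\log(V^+/V^-)>\Gamma/4$ at all times $t\ge t_0$. Since $V^++V^-\to1$, the imbalance $\delta$ is eventually above a positive constant, while $e_{\rm in}\to0$. Hence $V^+/V^-\to\infty$, and the population converges to $p^+$. ∎

### C.4 Proof of Corollary 7.4

Let $p$ be strict Nash stable. It is an isolated fixed point, so it is the unique solution of the linear equilibrium equations on its support. In particular it is rational.

Call a closed ball $\mathcal B$ in $\Delta_n$, centered at $p$ and of positive rational radius, a *trap* if it contains no other fixed point and $f^k(\mathcal B)\subseteq\mathcal B$ for some $k\ge1$. Traps exist, because convergence to an asymptotically stable point is uniform on a small closed ball. By Theorem 4.1, a trap lies in the basin of $p$. For given $\mathcal B$ and $k$, both conditions are first-order statements over the reals, so they are decidable [15].

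**Part 2.** Hardness follows from Theorem 7.3. For membership, search for a rational mixed strict Nash stable point $p$, a trap $\mathcal B$ for it, a rational $x\in\Delta_n^\downarrow$, and a time $t$ with $f^t(x)\in\mathcal B$. Since the basin of $p$ is open, the search succeeds exactly when the answer is yes.

**Part 3.** Given a machine, build the matrix $A$ of Variant I and find a trap for $p^-$. The basin of $p^-$ is the union over $t$ of the preimages under $f^t$ of the interior of this trap. By enumerating rational boxes inside these preimages, we can compute lower bounds that converge to the probability of reaching $p^-$.

Suppose that $h$ existed. If the machine does not halt, that probability is $1$, so some lower bound exceeds $1-1/h(A)$. If the machine halts, then $\mathrm{div}(A)\ge1/h(A)$, so no lower bound does. The non-halting machines would then be recursively enumerable, a contradiction. ∎
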